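# Comparing Population Means under Local Differential Privacy: Optimal Power with the Fewest Messages

Claude

*Autonomous unpublished manuscript*

## Abstract

A locally private A/B test compares two population means using only randomized messages from users. The test of Ding, Nori, Li, and Allen collects one bit per user. We determine the best asymptotic power available under pure $\varepsilon$-local differential privacy (LDP) for data in a bounded interval, and how much each user must send to reach it when public randomness is available.

We prove that every unbiased $\varepsilon$-LDP mechanism can be replaced, with no increase in variance at any input, by a randomly shifted quantizer followed by randomized response on at most $r^*(\varepsilon)$ messages. The smallest such $r^*(\varepsilon)$ is within one of $\lfloor(\pi^2e^\varepsilon)^{1/3}\rfloor$, and it equals two exactly when $\varepsilon\le\ln 2$. For every population and every $\varepsilon$, we give the best one-bit variance in closed form and a necessary and sufficient condition for it to be optimal among all unbiased mechanisms. For positive continuous densities, we also find the leading term of the cost of privacy as $\varepsilon\to\infty$. Finally, for fixed $\varepsilon$ and means inside the interval, a two-round test with $r^*(\varepsilon)$ messages attains the local asymptotic maximin power of all fully interactive LDP tests.

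## Introduction

Online services choose between two versions of a product by assigning users to them at random and comparing the means of a usage counter. Under local differential privacy, each counter is randomized before it leaves the user's device. The added variance must be paid for with more users, so the choice of randomizer sets the cost of the experiment.

Ding, Nori, Li, and Allen (2018) introduced LDP tests for this problem. Their main test rounds each counter to a random bit, flips the bit with a fixed probability, and applies a $t$-test. They derive a sufficient sample size, and remark that longer, Laplace-perturbed messages should not be expected to give more power. This raises two questions. What is the greatest power of any LDP test? Is one bit enough to reach it?

**Challenges and our contributions.** The optimization ranges over all private channels, with arbitrary outputs, and its solution depends on the population. The known reduction to extremal mechanisms bounds the number of outputs by the number of inputs, which gives nothing for a real-valued counter. Our main step is a bound that depends on $\varepsilon$ alone. We represent the outputs of an optimal channel as disjoint arcs of a semicircle and count how many arcs fit.

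For counters in $[0,m]$, write $k=1/(e^\varepsilon-1)$, and let $V(P)$ be the smallest variance of an unbiased $\varepsilon$-LDP report from a population $P$.

1. *Optimal mechanisms* (Theorem 1). Every unbiased mechanism is dominated in variance, at all inputs simultaneously, by a *window mechanism* that uses a public seed and at most $r^*$ messages. Fewer messages do not always suffice, and $|r^*-\lfloor(\pi^2e^\varepsilon)^{1/3}\rfloor|\le1$. Exact optimality therefore costs $\varepsilon/(3\ln2)+O(1)$ bits in the worst case. The same $r^*$ bounds the number of outputs needed to maximize private Fisher information in any one-parameter model (Proposition 3).

2. *Optimal variance* (Theorems 2 and 3). If $P$ has distribution function $F$, the best one-bit variance is
$$\Big(\int_0^m\sqrt{(k+F(t))(k+1-F(t))}\,dt\Big)^2 .$$
We determine exactly when this equals $V(P)$. It does so for all populations if and only if $\varepsilon\le\ln2$. For positive continuous densities, we find the leading term of $V(P)-\sigma_P^2$ as $\varepsilon\to\infty$.

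3. *Optimal power* (Theorem 4). For fixed $\varepsilon$, growing samples, and means in $(0,m)$, $V(P)$ plays the role that the population variance plays in the ordinary $t$-test. Two rounds attain the resulting power, and no amount of interaction can guarantee more.

**Related work.** Duchi, Jordan, and Wainwright (2018) found the minimax rate for private mean estimation. Later mechanisms reduced the variance, among them the piecewise mechanism (Wang et al. 2019) and its refinements (Zhao et al. 2021). Our window mechanisms are piecewise or square-wave mechanisms (Li et al. 2020) with a nonlinear monotone decoder. The scale $e^{\varepsilon/3}$ already appears in the tuning of particular mechanisms (Balle et al. 2019; Zhao et al. 2021). A recent preprint (arXiv:2612.46025) finds the exact worst-case error of unbiased estimation for $\varepsilon\le0.712$, using one-bit mechanisms with random thresholds. Theorem 1 applies at every $\varepsilon$ and to every criterion that is monotone in the conditional variances.

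Kairouz, Oh, and Viswanath (2016) reduced channel design on finite alphabets to a linear program. They showed that two outputs are optimal below a privacy level that depends on the distributions. Pensia et al. (2023) proved that optimal channels for two simple hypotheses begin by quantizing the likelihood ratio. Ghazi et al. (2026) showed, for $f$-divergences on finite alphabets, that the quantizer can be followed by plain randomized response. The reduction to partitions in Proposition 3 is the Fisher-information counterpart of their theorem. To our knowledge, the bound on the number of cells is new.

Steinberger (2024) developed efficiency theory for parametric models under sequentially interactive LDP, and our test follows his two-stage scheme. Kalinin and Steinberger (2025) proved that one bit is optimal for a Gaussian mean at high privacy. General compression results reduce communication at the price of discarding users (Bassily and Smith 2015), or of cryptographic assumptions and a negligible loss (Feldman and Talwar 2021).

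## Preliminaries

Each user holds a counter $x\in[0,m]$. A population $P$ has mean $\mu_P$ and variance $\sigma_P^2$. Throughout, $0<\varepsilon<\infty$ and
$$k=\frac1{e^\varepsilon-1},\qquad R=\big\lfloor(\pi^2e^\varepsilon)^{1/3}\big\rfloor\ge2,\qquad G(p)=\sqrt{(k+p)(k+1-p)}.$$

**Hypothesis testing for two means.** Independent samples of sizes $n_A,n_B$ are drawn from populations $\mathbf A,\mathbf B$. We test $H_0:\mu_{\mathbf A}-\mu_{\mathbf B}\le d_0$. A test has *level* $\alpha$ if it rejects with probability at most $\alpha$ under every pair satisfying $H_0$. Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Local differential privacy.** A mechanism $Q$ maps an input $x$ to an output law $Q_x$. It is *$\varepsilon$-LDP* if $Q_x\le e^\varepsilon Q_{x'}$ for all $x,x'$. All mechanisms below are $\varepsilon$-LDP.

Each mechanism has a finite measure $\lambda$ with
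$$k\lambda\le Q_x\le(k+1)\lambda\quad\text{for all }x. \tag{1}$$
Indeed, let $k\lambda$ be the greatest lower bound of the measures $Q_x$, the privacy blanket of Balle et al. (2019). Each $e^{-\varepsilon}Q_x$ is a lower bound, and $e^\varepsilon k=k+1$.

A mechanism *uses $r$ messages* if its output consists of a public seed, independent of $x$, and a message with at most $r$ possible values that is $\varepsilon$-LDP for every seed.

An *$\varepsilon$-LDP protocol* produces a transcript $\tau$ whose density given the inputs has the form $\prod_iq_i(\tau\mid x_i)$, with $q_i(\tau\mid x)\le e^\varepsilon q_i(\tau\mid x')$. This covers fully interactive protocols, in which a user may speak many times (Joseph et al. 2019). An LDP test decides from the transcript.

**Problem statement: the best unbiased report.** A *report* $Z$ is a real function of a mechanism's output. It is *unbiased* if $\mathbf E[Z\mid x]=x$ for all $x\in[0,m]$. We write $M(x)=\mathbf E[Z^2\mid x]$ and
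$$V(P)=\inf\{\mathbf{Var}_P(Z): Z\text{ is an unbiased }\varepsilon\text{-LDP report}\}.$$
Theorem 4 will show that $V$ also governs tests that do not use unbiased reports.

**Building block: randomized response and its information.** A *direction* is a finite signed measure $\nu$ of total mass zero. Put $\mu_\nu=\int x\,d\nu$. The *score* of $Q$ is $\zeta=d(Q\nu)/d(QP)$, which is bounded by (1). The *information* is $I_Q=\int\zeta^2\,d(QP)$, the Fisher information of the output when $P$ moves in direction $\nu$. With a public seed, it is the average of the information over seeds. Write $I^*(P,\nu)=\sup_QI_Q$. For an unbiased report, Cauchy–Schwarz gives
$$\mu_\nu^2\le I_Q\cdot\mathbf{Var}_P(Z). \tag{2}$$

*Randomized response* on a partition $\Pi=\{S_1,\dots,S_r\}$ outputs $j$ with probability $(k+\mathbf 1\{x\in S_j\})/(1+kr)$. Its scores and information are
$$\zeta_j=\frac{\nu(S_j)}{k+P(S_j)},\qquad I_\Pi=\frac1{1+kr}\sum_{j=1}^r\frac{\nu(S_j)^2}{k+P(S_j)}. \tag{3}$$
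For two cells $S,S^c$, this is $I_\Pi=\nu(S)^2/G(P(S))^2$.

## Window-based LDP Mechanisms

A *window mechanism* has a length $L>1$ and a nondecreasing, square-integrable decoder $z$ on $(0,L)$. A user with position $s=s(x)\in[0,L-1]$ reports $z(Y)$, where $Y$ has density
$$\frac{k+\mathbf 1\{s\le y<s+1\}}{1+kL},\qquad 0<y<L .$$
The fractional part of $Y$ has the same law for every $s$, so it can serve as a public seed. Algorithm 1 generates $Y$ in this way, using $\lceil L\rceil$ messages.

> **Algorithm 1: Window mechanism**
>
> 1. The server publishes $U\in[0,1)$, drawn with density $(1+k\lceil L-u\rceil)/(1+kL)$.
> 2. The user computes the cell index $\lceil s(x)-U\rceil\in\{0,\dots,\lceil L-U\rceil-1\}$.
> 3. The user applies randomized response on these $\lceil L-U\rceil$ cells and sends the result $J$.
> 4. The server records $Z=z(U+J)$.

Let $a(s)$ and $b(s)$ be the mean and second moment of the report at position $s$. Both are continuous, and $a$ is nondecreasing. If $a(s)=a(s')$, then $z(y+1)=z(y)$ for almost all $y$ between $s$ and $s'$, so $b(s)=b(s')$. Hence, whenever the range of $a$ contains $0$ and $m$, solving $a(s(x))=x$ gives an unbiased mechanism whose function $M$ is continuous.

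**Proposition 1.** *Let $Q$ be a real-valued mechanism on any input space, with finite second moments and with $Q_x$ not constant in $x$. Let $\lambda$ satisfy (1) and have mass $\Lambda$. Then a window mechanism of length $L=\Lambda/(1-k\Lambda)$ has, at every input, the same mean as $Q$ and no larger second moment. Its decoder is a rescaled quantile function of $\lambda$.*

*If $Q$ is a finite mixture of decoded randomized responses, each with at most $r$ cells, one can take $L\le r$ and a decoder that uses only their decoded values.*

**Proof.** Put $\kappa=1-k\Lambda$. As $Q_x$ is not constant, $0<\kappa<\Lambda$. Thus $L>1$ and $\kappa=1/(1+kL)$. Let $z$ be the nondecreasing function that carries $\kappa$ times Lebesgue measure on $(0,L)$ to $\lambda$. By (1), $Q_x$ is the law of $z(Y)$, where $Y$ has density $\kappa(k+w)$ with $0\le w\le1$ and $\int w=1$.

The number $\int zw$ lies between $\int_0^1z$ and $\int_{L-1}^Lz$. So there is a smallest $s$ for which $w_s=\mathbf 1_{[s,s+1)}$ satisfies $\int zw_s=\int zw$. If $0<s<L-1$, then
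$$\int z^2(w-w_s)=\int\big(z-z(s)\big)\big(z-z(s+1)\big)(w-w_s)\ge0,$$
because the last integrand is nonnegative both inside and outside the window. If $s=0$, the nonnegative function $(z-z(1))(w-w_0)$ has integral zero. It vanishes almost everywhere, so the second moments agree. The case $s=L-1$ is symmetric.

For a mixture with weights $w_\Pi$ and decoded values $c_{\Pi,j}$, take
$$\lambda=\sum_\Pi\frac{w_\Pi}{1+k|\Pi|}\sum_j\delta_{c_{\Pi,j}} .$$
Then $\kappa=\sum_\Pi w_\Pi/(1+k|\Pi|)$, and $\Lambda\le r\kappa$. ∎

Taking $w$ to be a mixture of two windows shows that $M$ is convex for every unbiased window mechanism.

### How Many Messages Are Needed

Call a partition *irreducible* for $(P,\nu)$ if every proper coarsening has strictly smaller information. By (3), this is a property of the finitely many numbers $P(S_j)$ and $\nu(S_j)$. Define $r^*=r^*(\varepsilon)$ as the supremum of the number of cells of an irreducible partition, over all $(P,\nu)$. Clearly $r^*\ge2$.

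**Proposition 2.** *We have $R-1\le r^*\le R+1$. Moreover, an irreducible partition with $r\ge2$ cells satisfies*
$$r^3<\pi^2(e^\varepsilon+r-1). \tag{4}$$

**Proof.** For a partition with $r$ cells, put $\rho_j=1+P(S_j)/k\ge1$ and $T=\sum_j\rho_j=e^\varepsilon+r-1$. Then
$$\sum_j\rho_j\zeta_j=0,\qquad I_\Pi=\frac{\sum_j\rho_j\zeta_j^2}{T}.$$
Merging a block $B$ of cells lowers the denominator by $|B|-1$. It replaces the block's terms in the numerator by $(\sum_B\rho_j\zeta_j)^2/(\sum_B\rho_j-|B|+1)$.

*Upper bound.* Let $\Pi$ be irreducible with $r\ge2$, and scale $\nu$ so that $I_\Pi=1$. Set
$$\zeta_j=\tan\phi_j,\quad |\phi_j|<\pi/2,\qquad u_j=\rho_j(1+\zeta_j^2),$$
so that $\sum_ju_j=2T$. Merging cells $i$ and $j$ loses information, which means
$$\rho_i\zeta_i^2+\rho_j\zeta_j^2-\frac{(\rho_i\zeta_i+\rho_j\zeta_j)^2}{\rho_i+\rho_j-1}>1 .$$
Clearing the denominator gives $\rho_i\rho_j(\zeta_i-\zeta_j)^2>u_i+u_j-1$. The left side equals $u_iu_j\sin^2(\phi_i-\phi_j)$, so
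$$\cos^2(\phi_i-\phi_j)<\Big(1-\frac1{u_i}\Big)\Big(1-\frac1{u_j}\Big). \tag{5}$$
In particular, the scores are distinct and every $u_j>1$.

Define $\beta_j\in(0,\pi/2)$ by $\cos\beta_j=1-1/u_j$. Since $\cos\beta_i\cos\beta_j\le\cos^2\frac{\beta_i+\beta_j}2$, inequality (5) gives
$$|\phi_i-\phi_j|>(\beta_i+\beta_j)/2 .$$
Also, $u_j\cos^2\phi_j=\rho_j\ge1$ gives $\sin^2\phi_j\le\cos\beta_j\le\cos^2(\beta_j/2)$, so $|\phi_j|\le\pi/2-\beta_j/2$.

Thus the closed intervals with centers $\phi_j$ and lengths $\beta_j$ are disjoint and lie in $[-\pi/2,\pi/2]$. Hence $\sum_j\beta_j<\pi$, and by convexity
$$2T=\sum_j\frac1{1-\cos\beta_j}\ge\sum_j\frac2{\beta_j^2}>\frac{2r^3}{\pi^2}.$$
This is (4). For $r\ge4$ we have $r^3-\pi^2(r-1)\ge(r-1)^3$, so $r-1\le R$. For $r\le3$ the same conclusion follows from $R\ge2$.

*Lower bound.* We may assume $R\ge3$. Take $r=R-1$, $\omega=\pi/R$, and $u=2T/R$. For $1\le j\le r$ set
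$$\phi_j=-\pi/2+j\omega,\qquad \zeta_j=\tan\phi_j,\qquad \rho_j=u\cos^2\phi_j .$$
Using $e^\varepsilon\ge R^3/\pi^2$ and $\sin^{-2}y\le y^{-2}+1$ on $(0,\pi/2)$, we get
$$u\ge\frac{2R^2}{\pi^2}+\frac23\ge\frac1{1-\cos\omega}.$$
Therefore $\rho_j\ge u\sin^2\omega>1$. Also $\sum\rho_j=uR/2=T$, and $\sum\rho_j\zeta_j=0$ by symmetry. So $P(S_j)=k(\rho_j-1)$ and $\nu(S_j)=k\rho_j\zeta_j$ define a population and a direction. Their information is $I_\Pi=(ur-T)/T=1-2/R<1$.

For every angle $\phi$ and every block $B$ with $|B|\ge2$,
$$u\sum_{j\in B}\sin^2(\phi-\phi_j)\ge|B|-1 . \tag{6}$$
Indeed, at most two of the $\phi_j$ are at distance less than $\omega$ from $\phi$ modulo $\pi$. Each of the others contributes at least $u\sin^2\omega>1$, and any two together contribute at least $u(1-\cos\omega)\ge1$.

Merging $B$ lowers the numerator of $I_\Pi$ by
$$\min_c\Big[\sum_{j\in B}\rho_j(c-\zeta_j)^2-(|B|-1)c^2\Big].$$
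With $c=\tan\phi$, the sum equals $(1+c^2)$ times the left side of (6). So the numerator falls by at least $|B|-1$, which is the fall in the denominator. These changes add over disjoint blocks. Since $I_\Pi<1$, every proper coarsening has smaller information. ∎

**Proposition 3.** *On any measurable input space, $I^*(P,\nu)=\max_{|\Pi|\le r^*}I_\Pi$.*

**Proof.** Let $I_Q>0$, and let $Z$ be the score of $Q$. Then
$$I_Q=2\int\mathbf E[Z\mid x]\,d\nu-\int\mathbf E[Z^2\mid x]\,dP .$$
Apply Proposition 1 to the mechanism that outputs $Z$, and implement the result by Algorithm 1. Given the seed $U$, let $S_j$ be the $r_U$ cells, some possibly empty, and let $c_j=z(U+j)$. We obtain
$$I_Q\le\mathbf E_U\Big[\frac1{1+kr_U}\sum_j\big(2c_j\nu(S_j)-c_j^2(k+P(S_j))\big)\Big]. \tag{7}$$
Each summand is maximized only at $c_j=\zeta_j$. Deleting empty cells cannot lower (3). So the bracket is at most $I_\Pi$, where $\Pi$ consists of the nonempty cells. Among $\Pi$ and its coarsenings, one with the largest information and, subject to that, the fewest cells is irreducible. It has at most $r^*$ cells.

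It remains to show that the maximum is attained. Fix $r\le r^*$ and $c\in\mathbb R^r$. The bracket in (7) is maximized by assigning each input to a $j$ that maximizes $2c_j\,d\nu-c_j^2\,dP$, with densities taken relative to $P+|\nu|$. The resulting function of $c$ is continuous and tends to $-\infty$ as $|c|\to\infty$. ∎

We now pass from information to variance. Let $P^g$ be the law obtained by rounding a counter from $P$ at random, without bias, to one of its two neighbors in the grid $\{0,m/g,\dots,m\}$.

**Proposition 4.** *For every population $P$,*
$$V(P)=\sup_{\nu\ne0}\frac{\mu_\nu^2}{I^*(P,\nu)}=\lim_{g\to\infty}V(P^g). \tag{8}$$
*If $P$ is supported on such a grid, $V(P)$ is attained by a window mechanism with $L\le r^*$ and $|Z-\mu_P|^2\le(r^*+1/k)V(P)$.*

**Proof.** In the appendix. ∎

**Theorem 1.** *For every $\varepsilon>0$, the number $r^*\in\{R-1,R,R+1\}$ has the following properties.*

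*(a) For every unbiased $\varepsilon$-LDP mechanism on $[0,m]$, some unbiased window mechanism with at most $r^*$ messages has no larger variance at any input. For every $P$, such a mechanism attains $V(P)$.*

*(b) There is a population $P$ under which every unbiased $\varepsilon$-LDP mechanism with fewer than $r^*$ messages has variance greater than $V(P)$.*

**Proof.** In the appendix. ∎

## The Optimal Variance

Let $V_2(P)$ be the infimum of the variance over unbiased mechanisms with two messages.

**Theorem 2.** *Let $P$ have distribution function $F$, and put $p_0=P(\{0\})$ and $p_m=P(\{m\})$. For every $\varepsilon>0$,*
$$V_2(P)=\Big(\int_0^mG(F(t))\,dt\Big)^2, \tag{9}$$
*and this value is attained. Furthermore, $V(P)=V_2(P)$ if and only if*
$$(1-p_0-p_m)^2+\big(G(p_0)-G(p_m)\big)^2\le k^2. \tag{10}$$

**Proof.** Write $D=\int_0^mG(F(t))\,dt$. Since $G(p)^2+(p-\frac12)^2=(k+\frac12)^2$, the graph of $G$ is a circular arc shorter than a semicircle. In particular, $G$ is concave and $G(p)=G(1-p)$.

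*A mechanism with variance $D^2$.* Publish a threshold $t$ with density $w(t)=G(F(t))/D$. The user sends $J\in\{0,1\}$, the randomized response of $\mathbf 1\{x>t\}$. The report is
$$Z=\mu_P+\frac{(1+2k)J-k-(1-F(t))}{w(t)} .$$
It is unbiased, because $\int_0^m(\mathbf 1\{x>t\}-1+F(t))\,dt=x-\mu_P$. Given $t$, the numerator has mean zero and variance $G(F(t))^2$ under $P$. So $\mathbf{Var}_P(Z)=\int G(F)^2/w=D^2$.

*A hardest direction.* Let $\nu$ be $G(0)(\delta_m-\delta_0)$ plus the image of $-G'(v)\,dv$ on $(0,1)$ under the quantile function of $P$. Then $\nu((t,m])=G(F(t))$ for $0\le t<m$, so $\mu_\nu=D$. If $P(S)=p$, then, since $-G'$ is increasing,
$$\nu(S)\le G(0)-\int_{1-p}^1G'=G(p).$$
Taking complements gives $|\nu(S)|\le G(P(S))$. Integrating over level sets and using concavity, we get $|\int f\,d\nu|\le G(\int f\,dP)$ for $0\le f\le1$.

Fix the seed of a two-message mechanism. Write the probability of the first message as $q_0+(q_1-q_0)f(x)$, where $q_0$ and $q_1$ are its infimum and supremum. Privacy gives $q_0\ge k(q_1-q_0)$ and $1-q_1\ge k(q_1-q_0)$. The information is therefore at most $(\int f\,d\nu)^2/G(\int f\,dP)^2\le1$. Now (2) proves (9).

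*Condition (10) is sufficient.* We claim that every measurable $S$ satisfies
$$\frac{\nu(S)^2}{k+P(S)}\le k+|S\cap\{0,m\}|-P(S). \tag{11}$$
If $S$ contains an endpoint, this follows from $|\nu(S)|\le G(P(S))$. Otherwise (11) says $P(S)^2+\nu(S)^2\le k^2$. In that case
$$(P(S),-\nu(S))=\int_E(1,G'(v))\,dv\quad\text{for some }E\subseteq[p_0,1-p_m].$$
The inner product of $(1,G'(v))$ with a fixed unit vector is monotone in $v$, so its integral is largest when $E$ is an interval. The displayed vector is thus no longer than some chord of the arc over $[p_0,1-p_m]$. The longest such chord joins the two ends, and its squared length is the left side of (10). This proves (11).

Summing (11) over a partition gives $I_\Pi\le1$. Proposition 3 and (2) then give $V(P)\ge D^2$.

*Condition (10) is necessary.* Suppose $V(P)=D^2$. By (8), there are directions $\nu_n$ with $I^*(P,\nu_n)\le1$ and $\mu_{\nu_n}\to D$. Two-cell partitions show that $\nu_n((t,m])\le G(F(t))$. The integrals of the two sides over $t$ are $\mu_{\nu_n}$ and $D$. So, along a subsequence, $\nu_n((t,m])\to G(F(t))$ for almost every $t$.

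Apply (3) to the cells $[0,t]$, $(t,t']$, $(t',m]$ at two such points. Let $n\to\infty$, and then let $t\downarrow0$ and $t'\uparrow m$. With $q=1-p_0-p_m$, we obtain
$$(k+1-p_0)+\frac{(G(p_0)-G(p_m))^2}{k+q}+(k+1-p_m)\le1+3k .$$
This rearranges to (10). ∎

**Corollary 1.** *We have $r^*=2$ if and only if $\varepsilon\le\ln2$. In that range, (9) equals $V(P)$ for every population. For $\varepsilon>\ln2$, one bit is suboptimal for every population with no atom at $0$ or $m$.*

**Proof.** The chord in (10) has length at most $1$, with equality when $p_0=p_m=0$. Also $k\ge1$ exactly when $\varepsilon\le\ln2$. Apply Theorems 1 and 2. ∎

**About the original one-bit test.** Ding et al. (2018) use the mechanism of Ding, Kulkarni, and Yekhanin (2017). It amounts to drawing a uniform threshold and not revealing it. The resulting unbiased report has variance $m^2G(\mu_P/m)^2$. By Jensen's inequality, this exceeds (9) unless $F$ is constant on $[0,m)$. That mechanism is therefore optimal exactly for populations supported on $\{0,m\}$.

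At large $\varepsilon$, the answer is a private version of the quantization formula of Panter and Dite (1951).

**Theorem 3.** *If $P$ has a positive continuous density $p$ on $[0,m]$, then as $\varepsilon\to\infty$,*
$$V(P)-\sigma_P^2\sim\Big(\frac9{16}\Big)^{1/3}e^{-2\varepsilon/3}\int_0^mp(x)^{1/3}\big((x-\mu_P)^2+\sigma_P^2\big)^{2/3}dx .$$

**Proof.** In the appendix. ∎

## Window-based LDP Test

The optimal mechanism depends on the unknown population. Algorithm 2 learns it from a vanishing fraction of the users.

> **Algorithm 2: Window-based LDP test**
>
> Run lines 1–3 separately on each sample. Let $n$ be its size and $g=\lceil n^{1/10}\rceil$.
>
> 1. Divide $\lfloor\sqrt n\rfloor$ users as evenly as possible among the $g$ grid intervals. Each compares the counter with a uniform threshold in the assigned interval and sends the answer by randomized response.
> 2. Debias and average the answers to estimate the tail probabilities of $P^g$, and hence its masses. Let $\hat P$ be a distribution on the grid nearest to this estimate in $\ell_1$.
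> 3. The other users run the window mechanism that Proposition 4 gives for $\hat P$.
> 4. Compute Welch's statistic for the gap $d_0$ from the reports of line 3. Reject if it is defined and exceeds the smallest critical value that has level $\alpha$ over all of $H_0$.

Fix $\varepsilon>0$, $\alpha\in(0,1)$, $h>0$, and populations $\mathbf A,\mathbf B$ with means in $(0,m)$ and $\mu_{\mathbf A}-\mu_{\mathbf B}=d_0$. Let $n_A,n_B\to\infty$ and put
$$\Delta^2=\frac{V(\mathbf A)}{n_A}+\frac{V(\mathbf B)}{n_B}.$$
A *local alternative* is a sequence of pairs of populations that converges to $(\mathbf A,\mathbf B)$ in total variation and whose means differ by $d_0+h\Delta$.

**Theorem 4.**

*(a) Algorithm 2 is $\varepsilon$-LDP and has level $\alpha$. Each user sends one of at most $r^*$ messages, once. Its critical value tends to $z_\alpha$, and its power tends to $\Phi(h-z_\alpha)$ along every local alternative.*

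*(b) For every sequence of level-$\alpha$ $\varepsilon$-LDP tests, including fully interactive tests designed for $(\mathbf A,\mathbf B)$, there is a local alternative along which the upper limit of the power is at most $\Phi(h-z_\alpha)$.*

*(c) For $d_0=0$, there is a choice of $\mathbf A=\mathbf B$ for which the bound in (b) is strict whenever each user speaks once and has fewer than $r^*$ possible messages.*

**Proof.** In the appendix. ∎

**How to use Theorem 4.** To detect a small gap $\theta$ with power $1-\beta>\alpha$ and equal sample sizes, the number of users per sample that is asymptotically necessary and sufficient, in the sense of Theorem 4, is
$$n=(z_\alpha+z_\beta)^2\,\frac{V(\mathbf A)+V(\mathbf B)}{\theta^2}.$$
When (10) holds, $V$ is given by (9). Otherwise it can be approximated on a grid by the convex program in the proof of Proposition 4.

As an example, take both populations to be the point mass at $m/2$. Then $V_2=m^2k(k+1)$. For $k\le1$, $V=m^2k(1+3k)/2$: randomized response on $\{0,m/2,m\}$ attains this value, and $\nu=\delta_m-\delta_0$ gives the matching bound in (2). The table shows the resulting sample sizes relative to the test of Ding et al. (2018). Its last row follows from (4) and Corollary 1.

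| $\varepsilon$ | 0.5 | 1 | 2 | 5 |
|---|---|---|---|---|
| Best one-bit reports | 0.94 | 0.79 | 0.42 | 0.027 |
| Algorithm 2 | 0.94 | 0.68 | 0.27 | 0.013 |
| Messages sufficient for every population | 2 | 3 | 4 | 11 |

## Conclusion

For bounded counters, optimal unbiased LDP reports come from randomly shifted quantizers followed by randomized response, and they yield locally asymptotically maximin A/B tests. With a public seed, one bit suffices for all populations exactly when $\varepsilon\le\ln2$. In general, the required number of messages is within one of $\lfloor(\pi^2e^\varepsilon)^{1/3}\rfloor$. This lower bound concerns exact optimality, and the loss from using fewer messages may be small. We do not have a closed form for $r^*$ at every $\varepsilon$, or for $V(P)$ in general when (10) fails.

## Appendix

### Proof of Proposition 4

Let $D(P)^2$ be the supremum in (8). By (2), $D(P)^2\le V(P)$. Two-cell partitions and $G\le k+\frac12$ give
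$$\|\nu\|_1\le(2k+1)\sqrt{I^*(P,\nu)}. \tag{12}$$

*Populations on a grid.* Among directions on the grid with $\mu_\nu=1$, minimize the convex function $I^*(P,\nu)=\max_{|\Pi|\le r^*}I_\Pi$. By (12), a minimizer $\nu$ exists and its value $I$ is positive.

Let $\zeta_\Pi(x)$ be the score of the cell containing $x$. The derivative of $I_\Pi$ with respect to $\nu(\{x\})$ is $2\zeta_\Pi(x)/(1+k|\Pi|)$. The optimality condition for a maximum of finitely many differentiable convex functions gives probability weights $w_\Pi$, supported on partitions with $I_\Pi=I$, such that
$$\sum_\Pi w_\Pi\frac{\zeta_\Pi(x)}{1+k|\Pi|}=c_1x+c_0\quad\text{on the grid}.$$
Integrating against $\nu$ shows that $c_1=I$.

Draw $\Pi$ with these weights, apply randomized response, and let $\zeta$ be the score of the output. Then $\mathbf E[\zeta\mid x]$ differs from the displayed sum by a constant. Also $\mathbf E_P\zeta=0$ and $\mathbf E_P\zeta^2=I$. Hence $Z=\mu_P+\zeta/I$ is unbiased on the grid and has variance $1/I\le D(P)^2$. By (3), $k\zeta^2\le(1+kr^*)I$.

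Proposition 1 turns this into a window mechanism with $L\le r^*$, no larger variance, and no new report values. Its means include $0$ and $m$, so it extends to an unbiased mechanism on $[0,m]$. Thus $V(P)=D(P)^2=1/I$, and the bound on $Z$ holds.

*General populations.* Since $M$ is convex for window mechanisms, $V(P)\le V(P^g)=D(P^g)^2$. Let $K$ send a grid point to the conditional law of the original counter given that rounded value, and fix all points of zero $P^g$-mass. Then $KP^g=P$, and $K$ moves points by at most $m/g$. Applying $K$ before an LDP mechanism preserves LDP, so $I^*(P,K\nu)\le I^*(P^g,\nu)$. With (12), this gives
$$D(P)\ge D(P^g)-(2k+1)m/g .$$
Letting $g\to\infty$ proves (8). ∎

### Proof of Theorem 1

*Compactness.* Consider unbiased window mechanisms with $L_n\le r^*$ and with $\min_xM_n(x)$ bounded. We claim that, along a subsequence, some unbiased window mechanism with $L\le r^*$ satisfies $M\le\liminf M_n$ everywhere.

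Since $k\int z_n^2\le(1+kr^*)M_n(x)$, the decoders are bounded in $L^2$. Extend them by zero to $(0,r^*)$. By Helly's theorem, we may assume that $L_n\to L$ and that $z_n\to z$ almost everywhere, and hence in $L^1$.

Fix $x$. Take a further subsequence along which $M_n(x)$ tends to its lower limit and $s_n(x)$ tends to some $s$. Convergence in $L^1$ gives $a(s)=x$, and Fatou's lemma gives $b(s)\le\liminf M_n(x)$. Since $a$ takes both values $0$ and $m$, we have $L>1$. This proves the claim.

*(a)* By the proof of Proposition 4, there are window mechanisms with $L\le r^*$ whose variances under $P$ tend to $V(P)$. Compactness and Fatou's lemma show that $V(P)$ is attained.

Now let $Q$ be any unbiased mechanism, with second moments $M_Q$. If $M_Q$ is infinite at one input, it is infinite at all inputs and there is nothing to prove. Otherwise, by Proposition 1, we may assume that $Q$ is a window mechanism, so that $M_Q$ is continuous.

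Fix a grid. Consider the finite mixtures of decoded randomized responses with at most $r^*$ cells that are unbiased on this grid. Their vectors of second moments form a convex set. For every distribution $P$ on the grid, the proof of Proposition 4 gives a member with $\int M\,dP\le\int M_Q\,dP$. By the separating hyperplane theorem, for each $\eta>0$ some member has $M\le M_Q+\eta$ at all grid points. Convert it into a window mechanism by Proposition 1.

Do this on the grids with $2^n$ intervals, with $\eta=1/n$. Compactness gives a window mechanism with $L\le r^*$ and $M\le M_Q$ on a dense set. By continuity, the inequality holds everywhere.

*(b)* Take an irreducible partition with $r=r^*$ cells and information $I$. Irreducibility is a finite list of strict inequalities, so we may perturb the masses to make them all positive. By (5), the scores $\zeta_j$ are distinct. Place cell $j$ at a point $x_j$, using the increasing affine map that sends the extreme scores to $0$ and $m$. This defines $P$ and $\nu$ on $[0,m]$.

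Under randomized response, the conditional mean of the output score at $x_j$ is $(k\sum_i\zeta_i+\zeta_j)/(1+kr)$. This is a nonconstant affine function of $x_j$. So an affine function of the score is unbiased at the $x_j$, and random rounding extends it to $[0,m]$. This report gives equality in (2), so $V(P)\le\mu_\nu^2/I$.

Let $I'$ be the largest information of a mechanism with inputs $x_1,\dots,x_r$ and at most $r-1$ outputs. It is attained, by compactness. Suppose $I'\ge I$, and apply (7) to a maximizer. The values $c_j$ then come from a set of at most $r-1$ scores. The bracket in (7) is always at most $I$, so it equals $I$ for some seed. By irreducibility, that seed separates all $r$ inputs and assigns them the $r$ distinct values $\zeta_j$. This is a contradiction, so $I'<I$.

A public seed only averages information. By (2), every unbiased mechanism with fewer than $r$ messages has variance at least $\mu_\nu^2/I'>V(P)$. ∎

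### Proof of Theorem 3

Write $\mu=\mu_P$, $\sigma=\sigma_P$, and $c(y)=(y-\mu)^2+\sigma^2=\int(y-x)^2dP(x)$. Note that $k\sim e^{-\varepsilon}$.

*Upper bound.* Let $\ell=(p/(6c))^{1/3}$, extended continuously by constants outside $[0,m]$. Define a decoder by $z(0)=-k^{1/4}$ and $z'=k^{1/3}/\ell(z)$, and choose $L$ so that $z(L)=m+k^{1/4}$. Then $kL=O(k^{2/3})$, so
$$a(s)=\int_s^{s+1}z+O(k^{2/3})=z(s)+O(k^{1/3}).$$
For small $k$, the range of $a$ covers $[0,m]$. Separating the window from the uniform part of the density, and using uniform continuity of $\ell$, we get
$$\mathbf{Var}(Z\mid x)=k^{2/3}\Big(\frac1{12\,\ell(x)^2}+\int_0^m\ell(y)(y-x)^2dy+o(1)\Big)$$
uniformly in $x$. The average of the bracket over $P$ tends to
$$\int_0^m\Big(\frac{p}{12\ell^2}+\ell c\Big)=\Big(\frac9{16}\Big)^{1/3}\int_0^mp^{1/3}c^{2/3}.$$

*Lower bound.* Take $d\nu=(x-\mu)\,dP$ and $I=I^*(P,\nu)$. By (2),
$$V(P)-\sigma^2\ge\sigma^4/I-\sigma^2\ge\sigma^2-I .$$
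The upper bound therefore implies $I\ge\sigma^2-o(1)$. For an optimal partition, put $y_j=\mu+\zeta_j$. Expanding (3) gives
$$\sigma^2-I=\sum_j\int_{S_j}(x-y_j)^2dP+k\sum_j(\zeta_j^2+I)\ge(1-o(1))\Big[\int\min_j(x-y_j)^2dP+k\sum_jc(y_j)\Big].$$

Cut $[0,m]$ into finitely many fixed intervals. Consider one of length $d$ containing $N-1$ of the points $y_j$, and let $\underline p,\underline c$ be the infima of $p,c$ on it. Adding its two endpoints to the $y_j$ only lowers the distances, and leaves at most $N$ gaps. So its contribution to the bracket is at least
$$\frac{\underline p\,d^3}{12N^2}+k(N-1)\underline c\ \ge\ \Big(\frac9{16}\Big)^{1/3}k^{2/3}d\,\underline p^{1/3}\underline c^{2/3}-k\underline c .$$
Sum over the intervals, divide by $k^{2/3}$, let $k\to0$, and then refine the intervals. ∎

### Proof of Theorem 4

*(a)* Each user answers once, by randomized response on at most $r^*$ cells. This gives privacy and the message bound. The level is $\alpha$ by the choice of critical value.

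For every population, $km^2/2\le V(P)\le(k+\frac12)^2m^2$. The lower bound uses $\nu=\delta_m-\delta_0$, for which $I_\Pi\le2/k$, and the upper bound follows from (9).

Condition on the first round. The remaining reports are independent, identically distributed within each sample, and unbiased. By Proposition 4 they are bounded, and their variances are bounded below, by positive constants depending only on $\varepsilon$ and $m$. The Berry–Esseen theorem and Chebyshev's inequality show that Welch's statistic, centered at the true gap, is asymptotically standard normal, uniformly over populations and first-round outcomes. So the critical value tends to $z_\alpha$.

It remains to show that, if a population $P_n$ tends to $P$ in total variation, the variance of its reports tends to $V(P)$ in probability. By (1), two populations at total variation distance at most $\delta$ have output laws within a factor $1+\delta/k$ of each other. The same then holds for their report variances and for their values of $V$.

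Each estimated tail probability in line 2 has standard error $O(n^{-1/5})$. Hence the distance from $\hat P$ to $P_n^g$ is $O_p(n^{-1/10})$. Let $\delta=o_p(1)$ bound the distances from $\hat P$ to both $P_n^g$ and $P^g$. Using convexity of $M$,
$$V(P_n)\le\mathbf{Var}_{P_n}(Z)\le\mathbf{Var}_{P_n^g}(Z)\le(1+\delta/k)V(\hat P)\le(1+\delta/k)^2V(P^g).$$
Both ends tend to $V(P)$.

*(b) Choice of hypotheses.* Fix $\eta\in(0,\frac12)$. For $P\in\{\mathbf A,\mathbf B\}$, put $\tilde P=(1-\eta)P+\eta P'$, where $P'$ has full support and mean $\mu_P$. Then $V(\tilde P)\ge(1-\eta)V(P)$. By (8), there is a direction $\nu_P$ with
$$\mu_{\nu_P}=1,\qquad I^*(\tilde P,\nu_P)<(1+2\eta)/V(P).$$

We may assume that $\nu_P$ has a density $f$ relative to $\tilde P$ that is constant on each of finitely many intervals $C_1,\dots,C_J$ of positive mass. Indeed, resampling from $\tilde P$ within short intervals preserves $\tilde P$, does not increase $I^*$, and changes $\mu_{\nu_P}$ arbitrarily little. We then rescale $\nu_P$.

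The pair $(\tilde{\mathbf A},\tilde{\mathbf B})$ satisfies $H_0$. Compare it with
$$(\tilde{\mathbf A}+t_A\nu_{\mathbf A},\ \tilde{\mathbf B}+t_B\nu_{\mathbf B}),\qquad t_A=\frac{hV(\mathbf A)}{n_A\Delta},\quad t_B=-\frac{hV(\mathbf B)}{n_B\Delta}.$$
For large samples these are populations, and their means differ by $d_0+h\Delta$. Expectations below are under the null pair.

The product form of the protocol makes the inputs conditionally independent given $\tau$. Hence the likelihood ratio of the transcript is $\prod_j(1+\xi_j)$, where $\xi_j=t\,\mathbf E[f(x_j)\mid\tau]$ and $t,f$ belong to the sample of user $j$. We have $\max_j|\xi_j|\to0$ and $\sum_j\xi_j^2=O(1)$, both uniformly in $\tau$. Since each $f(x_j)$ has mean zero, conditional independence also gives
$$\mathbf E\prod_j(1+\mathrm i\omega\xi_j)=1\quad\text{for all real }\omega. \tag{13}$$

*The realized information.* With $H^2=(1+2\eta)h^2$, we claim that
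$$\sum_j\xi_j^2\le H^2+o_p(1). \tag{14}$$
Fix one sample, of size $n$. Each user's vector of posterior probabilities of $C_1,\dots,C_J$ lies in the compact set $\mathcal K$ of probability vectors $p$ whose ratios $p_l/\tilde P(C_l)$ are within a factor $e^\varepsilon$ of one another. The average of these vectors is the conditional expectation of the empirical cell frequencies. It therefore tends in probability to $(\tilde P(C_l))_l$.

Any probability measure $\gamma$ on $\mathcal K$ with exactly this mean defines an $\varepsilon$-LDP mechanism: for $x\in C_l$, output $p$ with law $(p_l/\tilde P(C_l))\,\gamma(dp)$. Its score is $\sum_lp_lf(C_l)$, so
$$\int\Big(\sum_lp_lf(C_l)\Big)^2d\gamma\le I^*(\tilde P,\nu_P).$$
By weak compactness, this inequality holds up to $o(1)$ when the mean of $\gamma$ only converges to the required vector. Apply it to the empirical measure of the posteriors. The sample's contribution to $\sum\xi_j^2$ is then at most $nt^2(I^*(\tilde P,\nu_P)+o_p(1))$. Adding the two samples proves (14).

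*Comparison with a Gaussian shift.* Let $v=(H^2-\sum\xi_j^2)_+$. Give the test an extra observation $W$ that, given $\tau$, is $N(0,1)$ under the null and $N(\sqrt v,1)$ under the alternative. By (14), the new log likelihood ratio is $S-H^2/2+o_p(1)$, where $S=\sum\xi_j+\sqrt v\,W$.

Following McLeish (1974), we use
$$\prod_j(1+\mathrm i\omega\xi_j)=\exp\Big(\mathrm i\omega\sum_j\xi_j+\frac{\omega^2}2\sum_j\xi_j^2+o(1)\Big).$$
This product is bounded, so (13) and (14) give
$$\mathbf E\,e^{\mathrm i\omega S}=\mathbf E\Big[e^{-\omega^2(\sum\xi_j^2+v)/2}\prod_j(1+\mathrm i\omega\xi_j)\Big]+o(1)\longrightarrow e^{-\omega^2H^2/2}.$$
Thus the log likelihood ratio tends in law to $N(-H^2/2,H^2)$ under the null. By the Neyman–Pearson lemma, the upper limit of the power is at most $\Phi(H-z_\alpha)$. Letting $\eta\to0$ sufficiently slowly produces the required local alternative.

*(c)* Take $P$, $\nu$, and $I'$ from the proof of Theorem 1(b), scaled so that $\mu_\nu=1$. Then $I'V(P)<1$. Since $\nu$ has a bounded density relative to $P$, the argument for (b) applies with $\tilde P=P$.

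When each user speaks once, $\xi_j/t$ is the score of the mechanism used by user $j$. Its conditional second moment given the past is at most $I'$. The law of large numbers for bounded martingale differences gives (14) with $H^2=h^2I'V(P)<h^2$. The upper limit of the power is therefore at most $\Phi(H-z_\alpha)<\Phi(h-z_\alpha)$. ∎
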